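# How Much Slack Efficient Partial Optimality Needs in Cubic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Di Gregorio and Andres fix variables of the cubic correlation clustering problem by testing sufficient conditions for certain maps to be improving. We determine, up to factors $n^{\varepsilon}$, how strong such tests can be on instances with $n$ elements. A test has slack $\gamma$ if it recognizes every map that remains improving when the costs are rescaled individually by factors in $[1,\gamma]$. Assuming P ≠ NP, the best slack achievable in polynomial time for a given map has exponent 1 in $n$ for one of their eight families of maps, exponent 2 for six, and exponent 3 for the remaining one. The exponent 2 also limits methods that do not use improving maps. One linear program solves every instance whose optimum remains unique under rescaling by factors up to $Cn^2\log n$, for a constant $C$. If the factors are only $n^{2-\varepsilon}$, no polynomial-time procedure that never errs can guarantee to fix a constant fraction of the variables, unless P = NP.

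## 1 Introduction

We consider partitions of a set $S$ of $n\ge 3$ elements into clusters. Pairs and triples of elements are called *tuples*, and each tuple $e$ has a cost $c_e\in\mathbb{Q}$. A partition is written as a vector $x$, with $x_e=1$ if $e$ lies in one cluster ($e$ is *joined*) and $x_e=0$ otherwise. The *cubic set partition problem* [1] is to minimize $\phi_c(x)=\sum_e c_ex_e$ over the set $X_S$ of these vectors. Its *variables* are the $x_{pq}$ for pairs $pq$.

Stein, Di Gregorio and Andres [1] fix variables by means of *improving* maps, that is, maps $\tau\colon X_S\to X_S$ that never increase $\phi_c$. The conditions they implement bound $\phi_c(\tau(x))-\phi_c(x)$ largely term by term. We measure the strength of such conditions as follows.

**Definition 1.1.** Let $\tau\colon X_S\to X_S$ and $x\in X_S$. A tuple $e$ is *gained* if $c_e\tau(x)_e<c_ex_e$, and *lost* if $c_e\tau(x)_e>c_ex_e$. Let $G(x)$ and $L(x)$ be the sums of $|c_e|$ over the gained and the lost tuples, respectively. The map has *margin* $\gamma\ge1$ if $G(x)\ge\gamma L(x)$ for all $x$.

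A *test with slack $\gamma(n)$* for a family of maps is a polynomial-time algorithm whose input is $c$ and a map from the family. It must accept if the map has margin $\gamma(n)$, and reject if the map is not improving.

Since $\phi_c(x)-\phi_c(\tau(x))=G(x)-L(x)$, a map has margin 1 exactly if it is improving. It has margin $\gamma$ exactly if it remains improving whenever each cost is multiplied by its own factor from $[1,\gamma]$.

The question of this article is how small the slack can be. We determine its exponent for all maps used in [1]. These maps are recalled in Section 3.

**Theorem 1.2.** *Let $\varepsilon>0$. Each family below has a test with the slack in the third column. Unless P = NP, it has no test with the slack in the fourth column.*

| Family | Proposition in [1] | Achievable | Not achievable |
|---|---|---|---|
| separation | 4.1 | $n$ | $n^{1-\varepsilon}$ |
| pair cut, triple cut | 4.2, 4.3 | $O(n^2\log n)$ | $n^{2-\varepsilon}$ |
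| pair join, triangle join | 4.4, 4.6 | $O(n^2\log n)$ | $n^{2-\varepsilon}$ |
| subgraph join, subset join | 4.7, 4.11 | $O(n^2\log n)$ | $n^{2-\varepsilon}$ |
| triple join | 4.5 | $n^3$ | $n^{3-\varepsilon}$ |

The second result concerns arbitrary methods. An instance is *$\gamma$-stable* if one partition is the unique optimum under all rescalings of the costs by factors from $[1,\gamma]$. A procedure that fixes variables is *sound* if, on every instance, its output agrees with some optimal solution.

**Theorem 1.3.** *There are a constant $C$ and a sound polynomial-time procedure that fixes all variables of every $(Cn^2\log n)$-stable instance. For all $\varepsilon,\beta>0$, unless P = NP, no sound polynomial-time procedure fixes a fraction $\beta$ of the variables of every $n^{2-\varepsilon}$-stable instance.*

For comparison, the conditions implemented in [1] can fail to fix any variable, however stable the instance is (Proposition 3.1).

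In Theorem 1.2, the map is part of the input. Section 6 treats the search for a map in two cases. Subset joins with margin $Cn^2\log n$, for a suitable constant $C$, can all be found efficiently if their subsets are connected by tuples of negative cost. Finding a non-trivial improving separation is NP-hard, even if one with exponential margin exists.

## 2 Related Work

Partial optimality conditions for correlation clustering with a linear objective are due to Alush and Goldberger [3] and Lange et al. [4, 5]. The elementary maps come from [5]. Stein et al. treat cubic objectives for complete graphs [1] and for general graphs [2]. These articles assess their conditions by experiments. To our knowledge, no bounds on the necessary or the sufficient slack have been published.

Verifying an improving map over a linear relaxation is an idea of Shekhovtsov [6] for labeling problems; see also Swoboda et al. [7]. Lange et al. [5] use a dual linear program to check their subgraph criterion. We follow this approach and bound how much the relaxation loses.

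Stability was introduced by Bilu and Linial [8], and our margin applies their notion to a map. Makarychev, Makarychev and Vijayaraghavan [9] showed that a relaxation is exact on stable instances if it has a rounding that approximately preserves both satisfied and violated terms. Their positive results include correlation clustering with two clusters. Propositions 4.2 and 5.4 use their argument. What we add is a rounding for signed cubic costs and arbitrarily many clusters, built on the tree embeddings of Fakcharoenphol, Rao and Talwar [12].

The closest lower bound is that of Angelidakis, Makarychev and Makarychev [10]; see also [11]. They show that, unless P = NP, no polynomial-time algorithm that never errs solves all $n^{1-\varepsilon}$-stable instances of the independent set problem. Our reductions likewise rest on the inapproximability of cliques [13, 14]. Costs of triples let us reach the exponents 2 and 3.

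## 3 Preliminaries

For $r\in\mathbb{R}$, let $r^\pm=\max\{0,\pm r\}$. A tuple *crosses* $R\subseteq S$ if it meets both $R$ and $S\setminus R$. The map $\sigma_{\delta(R)}$ splits every cluster into its parts inside and outside $R$. The map $\sigma_R$ merges all clusters that meet $R$.

Each map of [1] acts as stated below on the partitions named, and as the identity on all others.

* *Separation:* $\sigma_{\delta(R)}$, on all partitions.
* *Pair cut:* $\sigma_{\delta(R)}$ if $x_{ij}=1$. Here $ij$ crosses $R$.
* *Triple cut:* $\sigma_{\delta(R)}$ if $x_{ijk}=1$. Here $ij$ and $ik$ cross $R$.
* *Pair join:* $\sigma_{ij}\circ\sigma_{\delta(R)}$ if $x_{ij}=0$. Here $ij$ crosses $R$.
* *Triple join:* $\sigma_{ijk}\circ\sigma_{\delta(R)}$ if $x_{ijk}=0$. Here $ij$ and $ik$ cross $R$.
* *Triangle join:* if $x_{ik}=0$, apply $\sigma_{ik}\circ\sigma_{\delta(R)}$ when $x_{jk}=1$, apply $\sigma_{ik}\circ\sigma_{\delta(R')}$ when $x_{ij}=1$, and apply $\sigma_{ijk}\circ\sigma_{\delta(ijk)}$ when $x_{ij}=x_{jk}=0$. Here $ij,ik$ cross $R$, and $jk,ik$ cross $R'$.
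* *Subgraph join:* $\sigma_R\circ\sigma_{\delta(R)}$ if $x_{ij}=0$. Here $ij\subseteq R$.
* *Subset join:* $\sigma_R\circ\sigma_{\delta(R)}$ if $x$ splits $R$, that is, if $R$ does not lie in one cluster.

An instance is $\gamma$-stable with optimum $x^*$ if and only if the constant map $x\mapsto x^*$ satisfies $G(x)>\gamma L(x)$ for all $x\ne x^*$.

We rely on two published theorems.

**Tree embedding** [12]. There is $D=C_0\log n\ge1$, with $C_0$ an absolute constant, such that every pseudometric $d$ on $S$ admits a random ultrametric $u$ with $u\ge d$ and $\mathbb{E}\,u_{pq}\le D\,d_{pq}$ for all $p,q$. Points at distance zero are identified. Throughout, we let
$$\Gamma:=36\,D\,n^2=O(n^2\log n).$$

**Clique gap** [13, 14]. Let $\eta>0$. Unless P = NP, no polynomial-time algorithm distinguishes graphs on $N$ vertices with clique number at most $N^\eta$ from those with clique number at least $N^{1-\eta}$.

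The next proposition shows that one cost of the wrong sign, however small, can disable all conditions implemented in [1].

**Proposition 3.1.** *For all $n\ge7$ and $\gamma\ge1$, there is a $\gamma$-stable instance on which the subset join for $R=S$ has margin $\gamma$, but Propositions 4.1–4.6 and Corollaries 4.9, 4.10 and 4.12 of [1] fix nothing.*

*Proof.* Give cost $1/\lceil\gamma\rceil$ to one triple, cost $-1$ to all other triples, and cost 0 to all pairs. Every set other than $\emptyset$ and $S$ is crossed by at least $h=\binom{n-1}{2}-1$ triples of cost $-1$. The subset join for $S$ is the constant map to the partition with one cluster. At every other partition, $G\ge h>1\ge\gamma L$.

We turn to the conditions of [1]. Proposition 4.1 holds only for $\emptyset$ and $S$. In Propositions 4.2–4.5 and in the first inequality of Proposition 4.6, the left-hand side is at most $2n-4$, and the right-hand side is at least $h>2n-4$. Corollaries 4.9 and 4.10 require a number that is at least $-1$ to be at most $-h$. Corollary 4.12 excludes $R=S$, because of the positive cost. For any other $R$ with $|R|\ge2$, its left-hand side is at least $-\binom{n-2}{2}>-h$, and its right-hand side is at most $-h$. ∎

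## 4 Partial Optimality Conditions

In this section, we prove the upper bounds of Theorem 1.2. We begin with a relaxation, and then treat cuts and joins in turn.

### 4.1 A Relaxation and Its Rounding

Given $z_e\in[0,1]$ for every tuple $e$, let $d_e=1-z_e$, and let $d_{\{p\}}=0$ for $p\in S$. We define $Z_S$ as the polytope of all such $z$ with
$$d_A\le d_B\quad(\emptyset\ne A\subseteq B,\ |B|\le3),\qquad d_{A\cup\{p\}}\le d_{A\cup\{q\}}+d_{\{p,q\}}\quad(|A|\le2,\ p,q\in S).$$
These $O(n^4)$ inequalities are a truncation of the axioms of a diversity [15]. Partitions satisfy them, so $X_S\subseteq Z_S$. On pairs, $d$ is a pseudometric. Three applications of the second inequality give, for elements that need not be distinct,
$$d_{\{p,q,r\}}\le d_{\{p',q',r'\}}+d_{\{p,p'\}}+d_{\{q,q'\}}+d_{\{r,r'\}}.\tag{1}$$

A *literal* is one of the functions $z\mapsto z_e$ and $z\mapsto1-z_e$. A *form* is a non-negative combination of literals. In particular, non-negative constants are forms.

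The following lemma is the source of the exponent 2. Merging one random triple of clusters would hit a given triple with probability about $n^{-3}$. We gain a factor $n$ by trying disjoint triples simultaneously.

**Lemma 4.1.** *For every $z\in Z_S$, there is a random $x\in X_S$ such that every form $\ell$ satisfies*
$$\frac{\ell(z)}{3n^2}\le\mathbb{E}\,\ell(x)\le12D\,\ell(z).$$

*Proof.* Draw, independently, an ultrametric $u$ from the tree embedding of $d$, a uniform $\theta\in(0,1)$, and a uniform $s\in\{1,2,3\}$. The classes of the equivalence relation $u_{pq}\le\theta/6$ are called *cells*. Call a set *admissible* if every tuple $f$ in it has $z_f\ge\theta/2$. By (1) with $p'=q'=r'=p$,
$$d_f\le\theta/3\quad\text{for every tuple $f$ inside a cell.}\tag{2}$$
Hence, cells are admissible.

Put the cells in uniformly random order and divide them into consecutive groups of $s$ cells, leaving any remaining cells ungrouped. Merge each group whose union is admissible. Let $x$ be the resulting partition. It suffices to prove the claim for the two literals of a tuple $e$.

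Firstly, all clusters of $x$ are admissible. So $\Pr[x_e=1]\le\Pr[\theta\le2z_e]\le2z_e$.

Secondly, suppose $\theta\le z_e$, and let $W$ be the union of the $m\le3$ cells that meet $e$. For a tuple $f\subseteq W$, replace each element of $f$ by an element of $e$ from the same cell. By (1) and monotonicity, $d_f\le d_e+\theta/2\le1-\theta/2$. So $W$ is admissible. If $m=1$, then $e$ is joined. Otherwise, let $t\le n$ be the number of cells. Given $s=m$, the cells of $W$ form a group with probability $\lfloor t/m\rfloor/\binom tm\ge n^{-2}$. Thus, $\Pr[x_e=1]\ge z_e/(3n^2)$.

Thirdly, fix $p\in e$. If $x_e=0$, some $q\in e$ lies outside the cell of $p$. Thus,
$$\Pr[x_e=0]\le\sum_{q\in e\setminus\{p\}}\Pr[\theta<6u_{pq}]\le\sum_{q\in e\setminus\{p\}}6D\,d_{pq}\le12D\,d_e.$$

Finally, if $s=1$ and $\theta<3d_e$, then $x_e=0$ by (2). Thus, $\Pr[x_e=0]\ge d_e/3$. ∎

**Proposition 4.2.** *Let $\Phi$ be a set of literals. Let $X$ and $Z$ be the subsets of $X_S$ and $Z_S$ on which all literals in $\Phi$ vanish. If forms $G$ and $L$ satisfy $G\ge\gamma L$ on $X$, then $G\ge(\gamma/\Gamma)L$ on $Z$. If $G>0$ on $X$, then $G>0$ on $Z$.*

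*Proof.* Apply Lemma 4.1 to $z\in Z$. Every literal in $\Phi$ has expectation zero, so $x\in X$ almost surely. Therefore,
$$12D\,G(z)\ge\mathbb{E}\,G(x)\ge\gamma\,\mathbb{E}\,L(x)\ge\gamma L(z)/(3n^2).$$
The second claim follows from the first inequality. ∎

### 4.2 Cut Conditions

For a given set $R$, define the forms $C^\pm(z)=\sum_{e\text{ crosses }R}c_e^\pm z_e$. The map $\sigma_{\delta(R)}$ has $G=C^+$ and $L=C^-$.

**Corollary 4.3.** *Pair cuts and triple cuts have tests with slack $\Gamma$.*

*Proof.* Check by linear programming whether $C^+\ge C^-$ on all $z\in Z_S$ with $z_{ij}=1$, or with $z_{ijk}=1$, respectively. If so, the map is improving, because $X_S\subseteq Z_S$. By Proposition 4.2, the check succeeds if the map has margin $\Gamma$. ∎

Separations need less slack. They also act on partitions that join only one triple, so each triple of negative cost must be paid for by its own pairs.

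**Proposition 4.4.** *Separations have a test with slack $n$.*

*Proof.* Accept if every crossing pair has non-negative cost and every crossing triple $t$ satisfies $n\,c_t^-\le\sum_fc_f$, where $f$ ranges over the two crossing pairs in $t$. Margin $n$ implies these conditions: consider the partition whose only non-singleton cluster is the tuple in question. Conversely, the conditions imply $C^-\le C^+$ on $X_S$, because the pairs of a joined triple are joined and each pair lies in fewer than $n$ triples. ∎

### 4.3 Join Conditions

For $\sigma_R\circ\sigma_{\delta(R)}$, gain and loss are again forms:
$$G(x)=C^+(x)+\sum_{e\subseteq R}c_e^-(1-x_e),\qquad L(x)=C^-(x)+\sum_{e\subseteq R}c_e^+(1-x_e).\tag{3}$$

**Corollary 4.5.** *Subgraph joins and subset joins have tests with slack $\Gamma$.*

*Proof.* For a subgraph join, check whether $G\ge L$ on all $z\in Z_S$ with $z_{ij}=0$. For a subset join, do so for every pair $ij\subseteq R$. Proposition 4.2 applies as before. ∎

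A pair join can join tuples that were spread over two clusters, so its gain and loss need not be forms. We show that a constant margin already controls these tuples.

**Proposition 4.6.** *Pair joins and triangle joins have tests with slack $3\Gamma$.*

*Proof.* Consider a pair join, with $i\in R$ and $j\notin R$. For $x$ with $x_{ij}=0$, let
$$U(x)=\{p\in R\setminus\{i\}:x_{ip}=1\}\cup\{p\in S\setminus(R\cup\{j\}):x_{jp}=1\}.$$
Only crossing tuples change under the map. A crossing tuple is joined afterwards if and only if it lies in $U(x)\cup\{i,j\}$. In that case, it is not joined in $x$.

For $U\subseteq S\setminus\{i,j\}$, let $A(U)=c_{ij}^-+\sum_{p\in U}c_{ijp}^-$. Let $B(U)$ be the sum of $|c_e|$ over the crossing tuples in $U\cup\{i,j\}$, except those of negative cost that contain both $i$ and $j$. With $U=U(x)$, we have
$$A(U)+C^+(x)\le G(x)\le A(U)+B(U)+C^+(x),\qquad C^-(x)\le L(x)\le C^-(x)+B(U).\tag{4}$$
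The function $G'(x)=A(U(x))+C^+(x)$ is a form. The test accepts if both of the following hold:

* (a) $A(U)\ge2B(U)$ for all $U\subseteq S\setminus\{i,j\}$;
* (b) $G'(z)\ge2C^-(z)$ for all $z\in Z_S$ with $z_{ij}=0$.

Since $A$ is modular and $B$ is supermodular, (a) can be decided by submodular minimization [16]. Condition (b) is a linear program. If both hold, (4) gives $L\le\frac12G'+\frac12A\le G'\le G$, and the map is improving.

Now suppose that the map has margin $\gamma=3\Gamma\ge9$. Given $U$, consider three partitions, in which all elements not mentioned are singletons. The first has the clusters $(U\cap R)\cup\{i\}$ and $(U\setminus R)\cup\{j\}$. The second has the cluster $U\cup\{i\}$, and the third has the cluster $U\cup\{j\}$.

In each of them, $x_{ij}=0$, and only tuples in $U\cup\{i,j\}$ change. So the gain is at most $A(U)+B(U)$. A tuple of positive cost counted in $B(U)$ is lost in the first partition. One of negative cost omits $j$ or $i$, and is lost in the second or the third. Hence, $\gamma B(U)\le3(A(U)+B(U))$, which implies (a).

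By (a) and (4), $G\le\frac32G'$. Thus, $G'\ge2\Gamma C^-$ on all partitions with $x_{ij}=0$, and Proposition 4.2 gives (b).

For a triangle join, we test the three cases separately. In the case $x_{jk}=1$, the map keeps $j$ and $k$ together. Contracting them [1, Proposition 6.1] turns it into a pair join. Each cost of the contracted instance is a sum of original costs, and these sums have disjoint sets of terms. So every rescaling of the contracted instance comes from a rescaling of the original one, and the margin is inherited. The case $x_{ij}=1$ is symmetric. In the third case, we use (3) for the set $\{i,j,k\}$ and Proposition 4.2 with $\Phi=\{z_{ij},z_{ik},z_{jk}\}$. ∎

A triple join also merges two clusters on the same side of $R$. Here, we simply enumerate small partitions. Proposition 5.3 shows that this gives the best exponent, unless P = NP.

**Proposition 4.7.** *Triple joins have a test with slack $n^3$.*

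*Proof.* Let $K=\{i,j,k\}$. Accept if $G\ge n^3L$ on the $O(n^3)$ partitions in which all but at most three elements outside $K$ are singletons. Every map with margin $n^3$ is accepted.

Suppose that the test accepts, and let $e$ be lost at some $x$. Obtain $x'$ from $x$ by making all elements outside $e\cup K$ singletons. A tuple inside $e\cup K$ has the same value in $x'$ as in $x$, both before and after the map. Any other tuple is joined neither in $x'$ nor in its image. Hence,
$$n^3|c_e|\le n^3L(x')\le G(x')\le G(x).$$
There are fewer than $n^3$ tuples, so $L(x)\le G(x)$. ∎

## 5 Limits of Efficient Testing

Next, we prove the lower bounds. We may assume $\varepsilon<1$. Fix a rational $\eta$ with $0<\eta\le\varepsilon/7$. Let $H$ be a graph with vertex set $V$ and $N=|V|$, and let
$$\omega_0=N^\eta,\qquad\omega_1=\lceil N^{1-\eta}\rceil.$$
Call $H$ *small* if its clique number is at most $\omega_0$, and *large* if it has a clique $Q$ of size $\omega_1$. We assume throughout that $N$ exceeds a constant that depends on $\eta$.

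For each family, we construct an instance and a map. The map has the required margin if $H$ is small, and is not improving if $H$ is large. A test would thus decide the clique gap. In every instance, $M=n^6$, and costs that are not mentioned are zero.

The *gadget at an element $a\notin V$* consists of the costs $c_{apq}=-1$ for the edges $pq$ of $H$ and $c_{apq}=M$ for its non-edges. For a partition $x$, let $W$ be the set of vertices in the cluster of $a$. Separating $a$ from $W$ has the following effect on the gadget:

* If $W$ is a clique, the loss is $\binom{|W|}2$ and the gain is zero.
* Otherwise, the loss is at most $n^2$ and the gain is at least $M$.

### 5.1 Cut and Join Conditions

**Proposition 5.1.** *Unless P = NP, separations have no test with slack $n^{1-\varepsilon}$.*

*Proof.* Let $S=\{a\}\cup V$ and $R=\{a\}$. Use the gadget at $a$, and let $c_{ap}=\omega_1/4$ for all $p\in V$. If $W$ is not a clique, then $G\ge n^4L$. If it is, then $G=|W|\omega_1/4$ and $L=\binom{|W|}2$.

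If $H$ is small, the map thus has margin $\omega_1/(2\omega_0)\ge n^{1-\varepsilon}$. If $H$ is large, $W=Q$ gives $G=\omega_1^2/4<L$. ∎

The next six families act only on partitions in which one particular pair is gained. This pair alone can then pay for the gadget.

**Proposition 5.2.** *Unless P = NP, none of the following families has a test with slack $n^{2-\varepsilon}$: pair cuts, triple cuts, pair joins, triangle joins, subgraph joins and subset joins.*

*Proof.* Let $S=\{a,b,b'\}\cup V$, with the gadget at $a$. All tuples that contain $b'$ have cost zero.

For the cuts, let $c_{ab}=\omega_1^2/4$, $R=\{a\}$ and $(i,j,k)=(a,b,b')$.

For the joins, let $c_{ab}=-\omega_1^2/4$, and let $c_{abp}=-M^2$ for all $p\in V$. We choose the maps as follows.

* Pair join: $(i,j)=(a,b)$ and $R=\{a\}$.
* Triangle join: $(i,j,k)=(a,b',b)$, $R=\{a\}$ and $R'=\{a,b'\}$.
* Subgraph join and subset join: $R=\{a,b\}$.

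Let $x$ be a partition on which the map acts. The pair $ab$ is gained, and only tuples of the gadget can be lost.

Suppose first that the cluster of $a$ meets $V$ after the map. This happens only for joins, so the cluster contains $b$, and a triple $abp$ is gained. Then $G\ge M^2$ and $L\le n^2M$, so $G\ge n^4L$.

Otherwise, the map separates $a$ from $W$ and joins it with no vertex. If $W$ is not a clique, then again $G\ge n^4L$. If $W$ is a clique, then $G=\omega_1^2/4$ and $L=\binom{|W|}2$.

If $H$ is small, the map thus has margin $\omega_1^2/(2\omega_0^2)\ge\frac12N^{2-4\eta}\ge n^{2-\varepsilon}$. If $H$ is large, let the only non-singleton cluster of $x$ be $Q\cup\{a,b,b'\}$ for the cuts, and $Q\cup\{a\}$ for the joins. Then $G=\omega_1^2/4<\binom{\omega_1}2=L$. ∎

For triple joins, all three elements of a lost triple can range over cliques. This raises the exponent to 3.

**Proposition 5.3.** *Unless P = NP, triple joins have no test with slack $n^{3-\varepsilon}$.*

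*Proof.* Let $V'$ be the vertex set of a second copy of $H$. Let $S=\{i,j,k\}\cup V\cup V'$ and $R=\{i\}$. The costs are:

* $c_{ijk}=-\omega_1^3/4$;
* $c_{pqr}=1$ for distinct $p,q\in V$ and $r\in V'$;
* $c_{jp}=c_{kr}=-M$ for $p\in V$ and $r\in V'$;
* $c_{kpq}=-M$ for non-edges $pq$ in $V$, and $c_{jrs}=-M$ for non-edges $rs$ in $V'$.

Let $x_{ijk}=0$. Then $ijk$ is gained. On $S\setminus\{i\}$, the map only merges the cluster $J$ of $j$ with the cluster $K$ of $k$. So $L\le n^3$, and $L=0$ if $J=K$.

Let $J\ne K$. A tuple of cost $-M$ is gained, and hence $G\ge n^3L$, unless $K\cap V=J\cap V'=\emptyset$ and both $J\cap V$ and $K\cap V'$ are cliques. In that remaining case,
$$G=\omega_1^3/4,\qquad L=\binom{|J\cap V|}{2}\,|K\cap V'|.$$
If $H$ is small, the map thus has margin $\omega_1^3/(2\omega_0^3)\ge\frac12N^{3-6\eta}\ge n^{3-\varepsilon}$. If $H$ is large, taking the two copies of $Q$ gives $L>G$. ∎

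This completes the proof of Theorem 1.2.

### 5.2 Arbitrary Sound Procedures

The following two propositions prove Theorem 1.3. For its first part, the procedure minimizes $\phi_c$ over $Z_S$. It fixes all variables if the minimizer is a partition, and none otherwise.

**Proposition 5.4.** *If an instance is $\Gamma$-stable with optimum $x^*$, then $x^*$ is the unique minimizer of $\phi_c$ over $Z_S$.*

*Proof.* The gain and loss of the constant map to $x^*$ are forms, and $\phi_c(z)-\phi_c(x^*)=G(z)-L(z)$ on $Z_S$. Let $z\ne x^*$. Some literal vanishes at $x^*$ but not at $z$. So the random partition of Lemma 4.1 differs from $x^*$ with positive probability. Hence,
$$12D\,G(z)\ge\mathbb{E}\,G(x)>\Gamma\,\mathbb{E}\,L(x)\ge12D\,L(z).\qquad∎$$

For the second part, we make almost all variables depend on whether $a$ and $b$ are joined.

**Proposition 5.5.** *From $H$, one can construct in polynomial time an instance and a set $R$ with $|R|=(1-o(1))n$ such that the following holds.*

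1. *If $H$ is small, the instance is $n^{2-\varepsilon}$-stable, and $R$ is a cluster of its optimum.*
2. *If $H$ is large, no optimal solution joins any pair in $R$.*

*Proof.* Let $Y$ be a set of $\lceil N^{1+\eta}\rceil$ new elements, $R=\{a,b\}\cup Y$ and $S=R\cup V$. Use the gadget at $a$, and let
$$c_{ab}=-\omega_1^2/4,\qquad c_{bp}=M\quad(p\in V),\qquad c_{aby}=-1/n\quad(y\in Y).$$
Give cost $n^{-6}$ to every other pair.

Let $H$ be small. Let $x^*$ consist of the cluster $R$ and singletons, and consider the constant map to $x^*$ at some $x\ne x^*$. If $x$ splits $R$, some triple $aby$ is gained. Otherwise, $x$ joins a pair that meets $V$, and this pair is gained. So $G>0$.

Write $L=L_1+L_2$, where $L_1$ comes from the gadget and $L_2$ from the pairs of cost $n^{-6}$ in $R$. If $L_2>0$, then $x$ splits $R$, so $G\ge1/n$ and $L_2\le n^{-4}\le G/n^3$.

If $L_1>0$, then $W\neq\emptyset$. If $x_{ab}=1$ or $W$ is not a clique, then $G\ge M$, so $L_1\le G/n^3$. Otherwise, $G\ge\omega_1^2/4$ and $L_1\le\omega_0^2/2$. Altogether,
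$$L\le\bigl(2n^{-3}+2\omega_0^2/\omega_1^2\bigr)G\le4N^{-2+4\eta}\,G.$$
Since $n\le3N^{1+\eta}$, we have $n^{2-\varepsilon}\le9N^{2-5\eta}$. Thus, $G>n^{2-\varepsilon}L$, which proves the first claim.

Let $H$ be large. The partition whose only non-singleton cluster is $Q\cup\{a\}$ has cost at most $1-\binom{\omega_1}2$. A partition with $x_{ab}=1$ has cost at least $-1-\omega_1^2/4$, because $W\ne\emptyset$ would incur the cost $M$. So every optimal solution has $x_{ab}=0$ and joins no triple $aby$. Apart from these triples, an element $y\in Y$ lies in no tuple of negative cost, and all its pairs have positive cost. Hence, $y$ is a singleton in every optimal solution. ∎

Suppose now that a sound polynomial-time procedure fixes a fraction $\beta$ of the variables of every $n^{2-\varepsilon}$-stable instance. If $H$ is small and $N$ is large enough, it fixes some pair in $R$, necessarily to 1. If $H$ is large, it cannot do so. It therefore decides the clique gap.

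## 6 Finding and Combining Conditions

So far, the set $R$ has been given. We now consider the search for it. The two families treated here behave in opposite ways.

### 6.1 Cut Conditions

For a linear objective, a separation is improving if and only if no pair of negative cost crosses $R$. All such sets are obtained from connected components [3], and Algorithm 1 of [1] extends this search to tuples of negative cost. For a cubic objective, no efficient search finds a separation whenever one with large margin exists, unless P = NP.

**Proposition 6.1.** *It is NP-hard to distinguish instances in which the separation for some $R\notin\{\emptyset,S\}$ has margin $2^n$ from instances in which no separation for such an $R$ is improving.*

*Proof.* We reduce from not-all-equal 3-SAT [17]. Take two elements $a,b$, and elements $v,\bar v$ for each variable of the formula. A *rule* $(u;p,q)$ demands that if $p$ and $q$ are on the same side of $R$, then $u$ is on that side too. For every variable, impose the rules
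$$(v;a,b),\quad(\bar v;a,b),\quad(a;v,\bar v),\quad(b;v,\bar v).$$
For every clause $(l_1,l_2,l_3)$, impose $(\bar l_3;l_1,l_2)$.

If $a$ and $b$ are on the same side, the rules put all elements there. If they are on opposite sides, the rules say exactly that the sides define a not-all-equal assignment.

For each rule $(u;p,q)$, add three new elements $u',p',q'$, with
$$c_{uu'}=c_{pp'}=c_{qq'}=c_{u'p'q'}=-1,\qquad c_{p'q'}=2^n.$$
Suppose that the separation for $R$ is improving. A partition whose only non-singleton cluster is $uu'$, $pp'$ or $qq'$ shows that each copy is on the side of its original. One whose only non-singleton cluster is $u'p'q'$ shows that the rule holds.

Conversely, suppose that all copies are on the sides of their originals and all rules hold. Then only triples $u'p'q'$ can be lost. Whenever one is, its own pair $p'q'$ is gained. So the separation has margin $2^n$. ∎

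### 6.2 Join Conditions

The subset join underlies the most effective condition in the experiments of [1], where $R$ is sought heuristically. Call $R$ *connected* if every partition that splits $R$ also splits some tuple $e\subseteq R$ with $c_e<0$. The search below is a variant of greedy additive edge contraction [18].

**Proposition 6.2.** *In polynomial time, one can compute a family of sets such that no optimal solution splits any of them. The family contains every connected $R$ with $|R|\ge2$ whose subset join has margin $2\Gamma$.*

Since the first claim concerns all optimal solutions, these joins can be applied simultaneously.

*Proof.* Maintain a partition of $S$ into *blocks*, starting from singletons. Consider a set $F$ of two or three blocks, with union $\bar F$.

* Let $r(F)$ be the sum of $c_e^-$ over the tuples that meet exactly the blocks of $F$.
* Let $\pi(F)$ be the sum of $c_e^+$ over the tuples in $\bar F$ that lie in no single block.

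While some $F$ has $r(F)>\pi(F)$, choose such an $F$ with maximum $r(F)$. Record every union of at least two of its blocks, and merge its blocks. This records fewer than $4n$ sets.

Output a recorded set $R$ if the forms (3) satisfy $G>L$ on $\{z\in Z_S:z_{ij}=0\}$, for every pair $ij\subseteq R$. Every partition that splits an output set is strictly improved by its subset join, and so is not optimal.

Now let $R$ be connected, with margin $\gamma=2\Gamma\ge2n^2$. Connectedness gives $G>0$ on all partitions that split $R$. By Proposition 4.2, $G>0$ and $G\ge2L$ on the polytopes just named. So $R$ is output if it is recorded.

We show that, until $R$ is recorded, it is a union of at least two blocks and the loop continues. As the loop ends, this suffices. Initially, $R$ is such a union. Suppose that it is one at the current step.

Let $\rho$ be the maximum of $r(F)$ over all $F$ with $\bar F\subseteq R$. By connectedness, $\rho>0$. A block belongs to at most $n^2/2$ sets $F$. So every block $B\subseteq R$ satisfies
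$$\sum_{e\subseteq R:\ e\text{ crosses }B}c_e^-\le\rho n^2/2.\tag{5}$$

Firstly, let $F$ attain $\rho$. Consider the partition whose clusters are the blocks of $F$, the set $R\setminus\bar F$ if it is non-empty, and singletons outside $R$. It splits $R$. Its loss is at least $\pi(F)$, and its gain is at most $3\rho n^2/2$, by (5). Hence, $\pi(F)\le\frac34\rho<r(F)$. So the loop continues, and chooses a set with value at least $\rho$.

Secondly, let $F$ be the set that the loop chooses. If $R\subseteq\bar F$, then $R$ is recorded. So assume $R\not\subseteq\bar F$, and suppose that $F$ has blocks both inside and outside $R$. Consider the partition with the clusters $\bar F$ and $R\setminus\bar F$, and singletons elsewhere. It splits $R$, and its loss is at least $r(F)\ge\rho$. By (5), its gain is at most
$$\rho n^2+\pi(F)<(n^2+1)\,r(F).$$
This contradicts the margin. Thus, $\bar F$ is a proper subset of $R$ or is disjoint from $R$. In both cases, $R$ remains a union of at least two blocks. ∎

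## 7 Conclusion

Assuming P ≠ NP, we have determined the exponent of the best slack for every family of improving maps used in [1]. For six of the eight families, it is 2. The same exponent is the threshold of stability above which an efficient sound procedure can fix all variables, and below which none can guarantee a constant fraction.

The lower bounds concern the worst case, and they do not restrict heuristics that may return a wrong answer. We have not evaluated the tests numerically. Two questions remain open: the gap between $n^{2-\varepsilon}$ and $n^2\log n$, and the complexity of finding $R$ for the families not treated in Section 6.
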